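# Hidden Markov Chains: The Number of Oracle Calls Needed for Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A black box emits the 0-1 labels of the states visited by a stationary ergodic Markov chain with $m$ states. An oracle reports the exact probability of any requested string. Gillman proved that identifying the box with this oracle takes exponential time. We ask how many *calls* it takes, if a long string costs no more than a short one.

We show that $O(m^4)$ calls, on strings of length $2^{O(m^2)}$, identify every such box exactly, with probability at least $1-e^{-m}$. No teacher, genericity assumption, or bound on the precision of the transition probabilities is needed. The proof uses a lower bound on the density of the support of a weighted automaton.

We next consider boxes that can emit every string. For these, with real transition probabilities, $\lfloor m^2/2\rfloor$ calls are necessary and $\lfloor m^2/2\rfloor+1$ suffice. One list of at most $m^2+1$ strings, fixed in advance, tells all of them apart. For general boxes every such list has exponentially many strings.

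Finally, one random call decides, with arbitrarily small error probability, whether an unknown $m$-state box is equivalent to a known one. In the results after the first we do not bound the lengths of the strings.

## 1 Introduction

### 1.1 Overview

An observer faces a black box with a hidden $m$-state Markov chain inside. She may name any string of 0's and 1's and learn its long-term probability. She wants a model of the box that is correct on every string, however rare.

Gillman [G, Theorems 10 and 11] showed that she needs exponential time even to decide whether the box is a coin. His examples behave like a coin on all strings that avoid a secret pattern of length $k$, so each of exponentially many patterns must occur somewhere in her questions. This argument counts the bits she writes. It says nothing about the number of questions, since one de Bruijn string contains all the patterns.

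It is far from clear that long strings help in general. The effects of different patterns can cancel. A product of matrices can forget what happened in the middle of a string. A string that tries every pattern may have probability zero. And if the chain starts in a fixed state, a secret can be placed at the start, where each call gets one guess.

We show that for stationary ergodic chains long strings do help.

* **Inference.** A randomized algorithm recovers any $m$-state box exactly from $O(m^4)$ calls (Theorem 2). A deterministic one uses $O(m^8\log m)$ calls (Corollary 2).
* **Boxes that emit every string.** With real parameters, the optimal number of calls is $\lfloor m^2/2\rfloor$ or $\lfloor m^2/2\rfloor+1$. A fixed list of at most $m^2+1$ strings also suffices (Theorem 3). Gillman's hard examples are in this class.
* **Discrimination.** One random call tests equivalence to a known hidden Markov chain, with arbitrarily small one-sided error (Theorem 4).
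* **Hardness.** For general boxes, a fixed list needs $2^{\Omega(m)}$ strings. For signed models, so does an adaptive algorithm (Theorem 5).

The abstract of [G] describes the lower bound as one on the number of oracle calls. Read literally, that description is incorrect. The theorems of [G] count steps and are unaffected. In particular, some of our strings must be exponentially long, and we claim no saving in time.

### 1.2 Methods

The main task is to find a string on which a wrong hypothesis fails. The hypothesis has signed weights and need not define a process. We isolate an irreducible part of it that has eigenvalue 1, and use only strings on which that part is nonzero. Ergodicity then implies that no prefix and suffix of this kind can hide all the errors between them.

Theorem 1 converts this qualitative statement into a probability. A long random string exposes an error with probability $\Omega(1/m)$, regardless of how small or how rare the errors are.

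The exact count in Theorem 3 comes from a dimension argument. Its main ingredient is a single string that separates any given finite collection of pairs of boxes that emit every string.

### 1.3 Previous Work

Gilbert [Gi] showed that a box is determined by about $m^2$ short strings, but the choice of strings depends on the box. The worst-case fixed lists known to us consist of all strings of length $2m-1$; see [W] for a recent account. Huang, Ge, Kakade and Dahleh [HGKD] show that strings of length $O(\log m)$ suffice outside a null set of parameters. Our upper bounds have no exceptional set.

Exact learning with a teacher who supplies counterexamples goes back to Angluin [Ang]. Tzeng [Tz] treated Markov chains, and Beimel *et al.* [BBBKV] treated weighted automata. Without a teacher, Kakade *et al.* [KKMZ] and Liu and Moitra [LM] give polynomial-time query algorithms that approximate the law of a fixed number of outputs in total variation. We know of no earlier subexponential bound on the number of probability queries for exact inference in the worst case.

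We borrow several devices. The tables of Section 4 are those of [Ang, BBBKV], and the binary search is that of Rivest and Schapire [RS]. Strings of minimal rank are a standard tool in the theory of codes [BPR]. Lemma 1 uses the random ordering of the Caro–Wei bound [AS]. The step from separation to "$2r+1$ experiments for $r$ parameters" follows Sontag [So], whose experiments vary analytically. Strings do not, and Lemma 4 takes the place of that hypothesis.

### 1.4 Organization

Section 2 fixes notation. Section 3 proves the density bound, and Section 4 applies it to inference. Sections 5 and 6 contain the dimension arguments. Section 7 gives the hardness results, and Section 8 lists open questions.

## 2 Preliminaries

As in [G], an $m$-state *hidden Markov chain (hmc)* is an irreducible aperiodic stochastic $m\times m$ matrix $M$ with a labelling of its states by 0 and 1. Let $\pi$ be its stationary distribution, let $I_a$ be the diagonal projection onto the states labelled $a$, and put $M_a=MI_a$. A string used as a subscript denotes the corresponding product of matrices. The *probability oracle* returns
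$$P[w]=\pi M_w\mathbf 1 .$$
Two hmc's are *equivalent* if they have the same $P$. A *pseudo-hmc* is defined by the same formula, except that $M$ is any real matrix with row sums 1, and $\pi$ is any vector with $\pi M=\pi$ and $\pi\mathbf 1=1$. *Inference* means finding a pseudo-hmc with the same $P$ as the oracle, given $m$.

We allow real entries, where [G] has rational ones. This matters only for Theorem 3(c). We count calls only. Between calls an algorithm may perform any Borel computation. If the answers are rational, the computations we use are effective, by quantifier elimination.

A *source* is a stationary ergodic 0-1 process, identified with its function $P$. It satisfies $P[uwv]\le P[w]$. Its *rank* is the rank of the infinite matrix $(P[uv])_{u,v}$. An $m$-state hmc is a source of rank at most $m$.

A *series of dimension $d$* over a finite alphabet is a function $f(w)=LC_wR$, where the $C_a$ are complex $d\times d$ matrices. The matrices $L$ and $R$ may be rectangular, so $f$ may be matrix-valued. Dimensions add under subtraction and multiply under tensor product, and they can be increased by padding. A source has rank at most $d$ exactly when it is a series of dimension $d$ [CP].

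**Fact 1.** *A series of dimension $d$ that vanishes on all strings of length less than $d$ vanishes identically.*

Indeed, the span of the rows of the $LC_w$ with $|w|\le n$ stops growing by $n=d-1$.

**Fact 2.** *Let $P\neq Q$ be sources, and let $w_n$ be the first $n$ letters emitted by $Q$. Then $P[w_n]/Q[w_n]\to0$ almost surely.*

Distinct sources are mutually singular by the ergodic theorem, so this is the martingale convergence theorem for likelihood ratios.

## 3 The Density Bound

A nonzero series can vanish on almost all long strings. We show that this cannot happen if every prefix and suffix admit a middle letter that gives a nonzero value.

**Theorem 1.** *Let $f$ be a series of dimension $d$ over an alphabet $Y$. Suppose that for all $s,s'\in Y^*$ there is a letter $y\in Y$ with $f(sys')\ne0$. Put $p=1/\max(|Y|,d)$. Then for $K\ge1$ and $w$ uniform in $Y^K$,*
$$\Pr[f(w)\neq0]\ \ge\ \frac{1-(1-dp)^K}{d}.$$
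*For $K=|Y|$ this is at least $(1-e^{-d})/d$.*

**Remark.** The limit $1/d$ is best possible. Take $Y=\mathbb Z/d\mathbb Z$, and let $f$ be the indicator that the letters sum to 0.

**Lemma 1.** *Let $X$ and $Z$ be finite sets. Let $F(x,z)=L_xR_z$, where each matrix $L_x$ has $d$ columns. Suppose $F$ is nonzero on a fraction at least $p>0$ of each row and at least $q>0$ of each column. Then it is nonzero on a fraction at least $p+q-dpq$ of $X\times Z$.*

**Proof.** Let $S$ be the support of $F$. Let $r_x$ and $c_z$ count its points in row $x$ and column $z$. Order $X$ and $Z$ independently and uniformly at random. Call a point of $S$ a *pivot* if it is the first point of $S$ in both its row and its column. The point $(x,z)$ is a pivot with probability $1/(r_xc_z)$.

Pivots lie in distinct rows. List them as $(x_1,z_1),\dots,(x_k,z_k)$ with $x_1<\dots<x_k$. Then $L_{x_i}R_{z_j}=0$ for $i<j$, while $L_{x_j}R_{z_j}\ne0$. So each $L_{x_j}$ has a row outside the span of the rows of the earlier ones, and $k\le d$. Taking expectations,
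$$\sum_{(x,z)\in S}\frac1{r_xc_z}\le d .$$
Since $r_x\ge p|Z|$ and $c_z\ge q|X|$,
$$0\le\sum_{(x,z)\in S}\Big(1-\frac{p|Z|}{r_x}\Big)\Big(1-\frac{q|X|}{c_z}\Big)\le |S|-(p+q-dpq)\,|X|\,|Z|.\qquad∎$$

**Proof of Theorem 1.** Put $q_K=(1-(1-dp)^K)/d$. We show by induction that, for all $s$ and $s'$, we have $f(sws')\neq0$ for a fraction at least $q_K$ of the $w\in Y^K$. Since $q_1=p\le1/|Y|$, the case $K=1$ follows from the hypothesis.

For the inductive step take $F(x,z)=f(sxzs')$, with $x\in Y^K$ and $z\in Y$. Each row has density at least $p$, and each column at least $q_K$. Lemma 1 gives overall density at least $p+q_K-dpq_K=q_{K+1}$. ∎

This already solves the problems of [G, Theorems 10 and 11] with $O(m)$ calls, each of length less than $m2^{m+1}$.

**Corollary 1.** *Let $Q$ be a sequence of independent coin flips with bias in $(0,1)$, and let $P\ne Q$ be a source of rank at most $m$. Let $Y$ be the set of strings of length at most $m$. If $w$ is the concatenation of $|Y|$ independent uniform elements of $Y$, then $P[w]\ne Q[w]$ with probability at least $1/(2m+2)$.*

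**Proof.** The series $P-Q$ has dimension $m+1$. Fix $u$ and $v$. By Fact 2, some $y$ satisfies
$$P[uyv]\le P[y]<Q[u]Q[y]Q[v]=Q[uyv].$$
By Fact 1, $P[uyv]\neq Q[uyv]$ for some $y\in Y$. Apply Theorem 1 with $Y$ as the alphabet. ∎

## 4 Inference

### The Main Theorem

**Theorem 2.** *There is a randomized algorithm with the following property. Given $m$ and the oracle of any source $P$ of rank at most $m$, it makes $O(m^4)$ calls, on strings of length $2^{O(m^2)}$. With probability at least $1-e^{-m}$ it outputs a pseudo-hmc whose function is exactly $P$.*

### Tables

A *table* of size $r$ consists of strings $u_1,\dots,u_r$ and $v_1,\dots,v_r$, with $u_1$ and $v_1$ empty, such that $H=(P[u_iv_j])_{i,j}$ is invertible. Necessarily $r\le\operatorname{rank}P$. For a string $x$ and a letter $a$, put
$$T(x)=(P[u_ixv_j])_{i,j},\qquad B_a=T(a)H^{-1},\qquad D(x)=T(x)-B_xH .$$
Then $D$ is a series of dimension $2m$. Call $x$ *bad* if $D(x)\ne0$.

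**Lemma 2.** *From a bad string of length $n$ and a nonzero entry of $D$ at that string, one can construct a table of size $r+1$ with $O(r\log n)$ calls. In particular, if $r=\operatorname{rank}P$, then no string is bad and $P[x]=(B_xH)_{11}$ for all $x$.*

**Proof.** Let $p(v)$ be the column vector $(P[u_kv])_k$. Suppose $D(x)_{ij}\neq0$, and put
$$F(t)=\big(B_{x_1\cdots x_t}\;p(x_{t+1}\cdots x_nv_j)\big)_i .$$
Then $F(0)=T(x)_{ij}$ and $F(n)=(B_xH)_{ij}$ differ. Each value of $F$ costs $r$ calls. Binary search finds $t$ with $F(t-1)\neq F(t)$.

Put $a=x_t$ and $v=x_{t+1}\cdots x_nv_j$. The vectors $p(av)$ and $B_ap(v)$ differ in some coordinate $k$. Append $u_{r+1}=u_ka$ and $v_{r+1}=v$. The Schur complement of $H$ in the enlarged matrix is
$$P[u_kav]-\big(T(a)H^{-1}p(v)\big)_k\ne0 .\qquad∎$$

### Live Strings

Let $\beta$ be the first column of $H$. Since $P[u0]+P[u1]=P[u]$, we have $(B_0+B_1)\beta=\beta$.

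Put $B_0$ and $B_1$ in simultaneous block triangular form over $\mathbb C$, with irreducible diagonal blocks. For some diagonal pair $G_0,G_1$, the sum $G=G_0+G_1$ has eigenvalue 1. Fix such a pair, of size $g\le r$. Call $x$ *live* if $G_x\neq0$. Substrings of live strings are live.

The next lemma is where we use the nonnegativity and ergodicity of $P$.

**Lemma 3.** *Let $u$ and $v$ be live. If no live string of the form $uyv$ is bad, then $\operatorname{rank}P=r$.*

**Proof.** Constants in this proof do not depend on $y$ or $z$. If $uyv$ is live, then $B_{uyv}=T(uyv)H^{-1}$, and the entries of $T(uyv)$ lie between 0 and $P[y]$. Hence
$$\|G_{uyv}\|\le C\,P[y].$$
This holds trivially when $uyv$ is not live, so it holds for all $y$.

The rows of the matrices $G_{uy}$ span a nonzero invariant subspace, which by irreducibility is all of $\mathbb C^g$. The same is true of the columns of the $G_{y'v}$. So every entry of $G_z$ is a fixed linear combination of entries of finitely many products $G_{uy}G_zG_{y'v}$. Since $P[yzy']\le P[z]$, it follows that
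$$\|G_z\|\le C'P[z]\qquad\text{for all }z. \tag{1}$$

Summing (1) over the strings of length $n$ shows that the powers $G^n$ are bounded. The eigenvalue 1 is therefore semisimple, and it has left and right eigenvectors $\xi,\eta$ with $\xi\eta=1$. Put $\mu[z]=\xi G_z\eta$. Then
$$\mu[z]=\mu[z0]+\mu[z1]=\mu[0z]+\mu[1z],\qquad |\mu[z]|\le C''P[z].$$
Thus $\mu$ extends to a shift-invariant complex measure on $\{0,1\}^{\mathbb Z}$, of total mass 1, with a bounded density with respect to $P$. The density is shift-invariant, so by ergodicity it equals 1. Hence $P=\mu$, and $\operatorname{rank}P\le g\le r$. ∎

We now need a large supply of live strings that can be joined freely. The following subroutine makes no calls. Put $\ell=2m^2$.

SEPARATOR SUBROUTINE.

*Input:* $G_0,G_1$.

*Output:* A string $\sigma$ and a set of strings $Y$.

1. Let $\sigma$ be the empty string.
2. While some $y$ with $|y|<\ell$ has $0<\operatorname{rank}G_{\sigma y\sigma}<\operatorname{rank}G_\sigma$, replace $\sigma$ by $\sigma y\sigma$.
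3. Let $Y=\{y:\ |y|<\ell,\ \sigma y\sigma\text{ is live}\}$.

Step 2 runs fewer than $m$ times, so $|\sigma|\le2^m\ell$. The set $Y$ is nonempty, by irreducibility and Fact 1. We regard $Y$ as an alphabet, and for $s=y_1\cdots y_K\in Y^*$ we write
$$\langle s\rangle=\sigma y_1\sigma y_2\sigma\cdots y_K\sigma .$$
For empty $s$ this means $\sigma$.

**Claim 1.** *Every $\langle s\rangle$ is live.*

**Proof.** Write $G_\sigma=LR$, where $L$ has full column rank and $R$ has full row rank. For $y\in Y$, the matrix $G_{\sigma y\sigma}=L(RG_yL)R$ has the same rank as $G_\sigma$, so $RG_yL$ is invertible. Therefore
$$G_{\langle s\rangle}=L(RG_{y_1}L)\cdots(RG_{y_K}L)R\neq0.\qquad∎$$

**Claim 2.** *Suppose $r<\operatorname{rank}P$. If $s$ is uniform in $Y^{|Y|}$, then $\langle s\rangle$ is bad with probability at least $1/(3m)$.*

**Proof.** The function $s\mapsto D(\langle s\rangle)$ is a series of dimension $2m$ over $Y$. Since $(1-e^{-2})/(2m)>1/(3m)$, it is enough to check the hypothesis of Theorem 1.

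Fix $s,s'\in Y^*$, and put $u=\langle s\rangle$ and $v=\langle s'\rangle$. Both are live, and $\langle sys'\rangle=uyv$. Suppose that $D(uyv)=0$ for every $y\in Y$. The series
$$y\ \mapsto\ G_{\sigma y\sigma}\otimes D(uyv)$$
over $\{0,1\}$ has dimension $2mg\le\ell$, and it vanishes for $|y|<\ell$. By Fact 1 it vanishes for all $y$.

If $uyv$ is live, then so is its substring $\sigma y\sigma$, and hence $D(uyv)=0$. Lemma 3 now gives $\operatorname{rank}P=r$, a contradiction. ∎

### The Algorithm

INFERENCE ALGORITHM.

*Input:* $m$, and the oracle of $P$.

*Output:* A pseudo-hmc.

1. Start with the table of size 1.
2. Repeat $12m^2$ times:
   (a) Compute $B_0,B_1,G_0,G_1,\sigma$ and $Y$ for the current table.
   (b) Choose $s$ uniformly from $Y^{|Y|}$, and ask for the entries of $T(\langle s\rangle)$.
   (c) If $\langle s\rangle$ is bad, enlarge the table by Lemma 2.
3. Output the series $x\mapsto(B_xH)_{11}$ of the final table, written as a pseudo-hmc.

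**Proof of Theorem 2.** While $r<\operatorname{rank}P$, each round enlarges the table with conditional probability at least $1/(3m)$. Fewer than $m$ enlargements are needed. The probability of ending with $r<\operatorname{rank}P$ is therefore at most
$$\Pr\big[\mathrm{Bin}(12m^2,\tfrac1{3m})\le m\big]\le e^{-9m/8}.$$
Otherwise the output series is $P$, by Lemma 2.

Since $|Y|<2^\ell$, each $\langle s\rangle$ has length $2^{O(m^2)}$. The strings of the table grow by at most this much at each enlargement. Step 2(b) uses at most $12m^4$ calls in all. Each enlargement uses $O(m^3)$ calls, including those for the new $H$, $T(0)$ and $T(1)$. The total is $O(m^4)$.

It remains to write the output as a pseudo-hmc. It has the form $\alpha B_x\beta$, where $\alpha$ is the first unit vector. Stationarity gives $\alpha(B_0+B_1)=\alpha$. Change basis so that $\beta=\mathbf 1$. Take states $(i,a)$ labelled $a$, give the transition $(i,a)\to(j,b)$ weight $(B_b)_{ij}$, and give $(j,b)$ stationary weight $(\alpha B_b)_j$. This pseudo-hmc has the required function. ∎

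**Remark.** The result does not depend on reading the many digits in the probability of a long string. Step 2(b) needs only yes-or-no questions of the form "is $P[w]$ equal to this number?" Such questions can also shorten a bad string before Lemma 2 is applied.

Let $f$ be an entry of $D$ with $f(x)\ne0$, where $|x|=n\ge2m$. Choose nearly equally spaced cuts $0=t_0<\dots<t_{2m}=n$. The matrix with $(k,l)$ entry $f(x_1\cdots x_{t_k}x_{t_l+1}\cdots x_n)$ has a nonzero diagonal and rank at most $2m$. It is therefore not triangular, so some entry with $k<l$ is nonzero. Thus $O(m^2)$ questions remove a fraction at least $1/(4m)$ of $x$. Iterating, inference needs only polynomially many yes-or-no questions, together with the values of polynomially many strings of length $O(m^2)$.

**Corollary 2.** *Inference of $m$-state hmc's is possible deterministically with $O(m^8\log m)$ calls.*

**Proof.** Fix a table, and consider the $m$-state hmc's of rank greater than $r$ that have the observed $H$, $T(0)$ and $T(1)$. By Claim 2, each makes a fraction at least $1/(3m)$ of the strings $\langle s\rangle$ bad, where $s$ ranges over $Y^{|Y|}$.

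For a fixed labelling, $x$ is bad when the sum of the squared entries of $D(x)$ is nonzero. This sum is a polynomial of degree $2^{O(m^2)}$ in the $O(m^2)$ entries of $M$ and $\pi$. Any $N$ polynomials of degree at most $e$ in $k$ variables have at most $\binom{Ne+k}{k}$ zero patterns [RBG]. Hence the sets of bad strings form a class of VC dimension $O(m^4)$.

A class of VC dimension $v$ has a set of $O((v/\epsilon)\log(v/\epsilon))$ points meeting every member of measure at least $\epsilon$ [HW]. So some $O(m^5\log m)$ strings include a bad one for each of these hmc's. Test those strings, at $r^2$ calls each, and stop if none is bad. There are at most $m$ tables. ∎

## 5 Boxes That Emit Every String

Say that an hmc has *full support* if $P[w]>0$ for all $w$. From now on $m\ge2$ and $\Delta=\lfloor m^2/2\rfloor$.

**Theorem 3.** *Consider the $m$-state hmc's of full support, with real entries.*

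*(a) A deterministic algorithm solves inference for this class with $\Delta+1$ calls.*

*(b) There is a list of $2\Delta+1\le m^2+1$ strings, depending only on $m$, such that any two members that agree on the list are equivalent.*

*(c) Every randomized algorithm that makes fewer than $\Delta$ calls fails with probability 1 on some member.*

### One String for Many Pairs

**Lemma 4.** *Let $P_j\ne Q_j$, for $j=1,\dots,k$, be given by $m$-state hmc's of full support. Then some string $w$ has $P_j[w]\neq Q_j[w]$ for all $j$.*

**Proof.** First consider one pair $P\neq Q$, given by $(M,\pi)$ and $(N,\pi')$.

*Step 1. There are a state $q$ and strings $z,z'$ such that $(\pi M_{uz'})_q>0$ and $(M_{zv}\mathbf 1)_q>0$ for all $u$ and $v$.*

Suppose that for every state $q$, every string $z$ had an extension with $(M_{zv}\mathbf 1)_q=0$. Such a zero persists under further extension. Treating the states in turn would give a string of probability zero. So some $q$ and $z$ have the second property.

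Extending to the left instead, and using $\pi M_u\le\pi$, gives a state $q'$ and a string $z'$ with the first property. Append to $z'$ the labels of a path from $q'$ to $q$.

*Step 2. There is a string $x$ with $(M_x)_{qq}>\theta$, where $\theta$ is the largest row sum of $N_x$.*

By Fact 2 there are strings $y$ with $P[y]>0$ and $Q[y]/P[y]$ arbitrarily small. Some entry $(M_y)_{ij}$ is at least $P[y]/m$. Form $x$ by surrounding $y$ with the labels of fixed paths from $q$ to $i$ and from $j$ to $q$. Then $(M_x)_{qq}\ge cP[y]$, with $c>0$ independent of $y$. On the other hand,
$$\theta\le Q[x]/\min_i\pi'_i\le Q[y]/\min_i\pi'_i .$$
A suitable $y$ gives the inequality.

*Step 3. For all $u$ and $v$, the sequence $n\mapsto(P-Q)[uz'x^nzv]$ does not vanish on any arithmetic progression of $2m$ distinct terms.*

By Step 1, $P[uz'x^nzv]$ is at least a positive constant times $((M_x)_{qq})^n$. Also $Q[uz'x^nzv]\le Q[x^n]\le\theta^n$. So the sequence is nonzero for all large $n$. Along a progression it is a one-letter series of dimension $2m$. By Fact 1, vanishing at $2m$ successive terms would make it vanish at all later ones.

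Now construct $z_j',x_j,z_j$ for each pair, and put
$$w(n_1,\dots,n_k)=z_1'x_1^{n_1}z_1\cdots z_k'x_k^{n_k}z_k .$$
If the lemma fails, colour each $n\in\mathbb N^k$ by an index $j$ with $P_j[w(n)]=Q_j[w(n)]$. Gallai's theorem [GRS] says that a finite colouring of $\mathbb N^k$ has a monochromatic translate of a positive integer dilate of any given finite set. Apply it to $\{0,\dots,2m-1\}^k$. If the resulting grid has colour $j$, a line of it in direction $j$ contradicts Step 3. ∎

### The Space of Boxes

By Fact 1, an $m$-state hmc is determined up to equivalence by the point $(P[w])_{|w|<2m}$. Let $V$ be the set of these points, and let $V_+$ be the part coming from hmc's of full support. Both are semialgebraic, since full support depends only on the labelling and the zero pattern of $M$.

We use standard facts about semialgebraic sets [BCR]. Closure preserves dimension, and a map whose fibres all have dimension $e$ lowers dimension by $e$. A semialgebraic surjection has a semialgebraic section. The domain of a semialgebraic map splits into finitely many connected semialgebraic analytic manifolds on which the map is analytic.

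Choose a section from $V$ to the parameters. Then any semialgebraic subset of $V$ splits into finitely many *cells*, on each of which all the functions $P\mapsto P[w]$ are analytic. A level set of such a function in a cell is either the whole cell or of smaller dimension. The same holds for subsets of $V\times V$ and the functions $P[w]-Q[w]$.

The next lemma is a parameter count based on Gilbert's description of equivalence.

**Lemma 5.** $\dim V=\dim V_+=\Delta$.

**Proof.** A constant labelling contributes one point. Fix a labelling with $m_a\ge1$ states of each label $a$. Call $M$ *minimal* if, for each $a$, the vectors $\pi M_{ua}$ span a space of dimension $m_a$, and so do the vectors $I_aM_v\mathbf 1$. These vectors then give a rank factorization of the matrix $(P[uav])_{u,v}$.

Two minimal matrices $M,M'$ are equivalent exactly when $M'=S^{-1}MS$ for an invertible $S$ that commutes with $I_0$ and has $S\mathbf 1=\mathbf 1$ ([Gi]; [G, Theorem 7 and the remark after Theorem 8]). The matrix $S$ is unique, because $\pi M_{ua}S=\pi'M'_{ua}$. Such matrices $S$ form a manifold of dimension $\sum_am_a(m_a-1)$.

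Minimal matrices exist. For $m=2$ every $M$ is minimal. For $m\ge3$, emit alternating runs, with the length of a run of $a$'s uniform on $\{1,\dots,m_a\}$. Let the state be the current letter and its position in the run. The string $(1-a)a^t$ determines the state, and the vectors $I_aM_{a^s}\mathbf 1$ with $0\le s<m_a$ form a triangular basis.

The minors witnessing this are rational functions of $M$. They are therefore nonzero on an open dense set $U$ of positive stochastic matrices, and these matrices have full support. All fibres of $U\to V$ have dimension $\sum_am_a(m_a-1)$. So the image has dimension
$$m(m-1)-\sum_am_a(m_a-1)=2m_0m_1 .$$
By continuity, every other hmc with this labelling maps into the closure of that image. The maximum of $2m_0m_1$ is $\Delta$. ∎

### Proof of Theorem 3

(a) Let $Z\subseteq V_+$ be the set of points consistent with the answers so far. If $\dim Z\ge1$, choose two distinct points in each cell of $Z$ of positive dimension. Ask for a string that separates all these pairs, which exists by Lemma 4. Whatever the answer, $\dim Z$ falls. After at most $\Delta$ calls $Z$ is finite. By Lemma 4, one more call separates all its points.

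(b) Let $W$ be the set of pairs of distinct points of $V_+$ that agree on the list so far. Initially $\dim W\le2\Delta$. Choose one pair from each cell of $W$, and add to the list a string that separates all the chosen pairs. Then $\dim W$ falls, or $W$ becomes empty. After $2\Delta+1$ steps it is empty.

(c) Let $\Omega$ be a cell of $V_+$ of dimension $\Delta$, with its volume measure. Fix the algorithm's random choices. Divide the points of $\Omega$ on which it succeeds into countably many classes, according to the sequence of strings asked.

On each class the answers determine the point. So an analytic map from $\Omega$ to a space of dimension less than $\Delta$ is injective on the class. Away from a null set this map has constant rank, and is locally a projection with fibres of positive dimension. By Fubini's theorem each class is null. Averaging over the random choices, the algorithm has success probability zero at almost every point of $\Omega$. ∎

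## 6 Discrimination with One Call

Here the unknown hmc need not have full support.

**Theorem 4.** *Let $Q$ be a known hmc. There is a sequence of strings $w_1,w_2,\dots$ such that every $m$-state hmc with $P\neq Q$ has $P[w_i]=Q[w_i]$ for at most $\Delta$ indices $i$.*

*Consequently $\Delta+1$ fixed calls decide whether $P=Q$. For any $\epsilon>0$, one call on $w_i$, with $i$ uniform in $\{1,\dots,\lceil\Delta/\epsilon\rceil\}$, decides it with one-sided error at most $\epsilon$.*

**Proof.** For a finite set $J$ of indices, let $Z_J$ be the set of points $P\in V$ with $P\ne Q$ and $P[w_i]=Q[w_i]$ for all $i\in J$. We choose the strings in turn so that $\dim Z_J\le\Delta-|J|$, where a negative bound means that $Z_J$ is empty. For empty $J$ this is Lemma 5.

Suppose $w_1,\dots,w_{j-1}$ have been chosen. Take one point from each cell of each $Z_J$ with $J\subseteq\{1,\dots,j-1\}$. There are finitely many such points. By Fact 2, a long enough output of $Q$ almost surely separates all of them from $Q$. Let $w_j$ be such a string. Then each $Z_{J\cup\{j\}}$ is empty or has smaller dimension than $Z_J$. ∎

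## 7 Hardness

Theorem 3(b) does not extend to all hmc's, and Theorem 2 does not extend to all pseudo-hmc's. One construction shows both.

**Theorem 5.** *(a) A list of strings that distinguishes every two inequivalent $m$-state hmc's has $2^{\Omega(m)}$ members.*

*(b) An algorithm that decides, with error probability at most $1/3$, whether an $m$-state pseudo-hmc is equivalent to a fair coin makes $2^{\Omega(m)}$ calls.*

**Proof.** For $c\in\{0,1\}^k$ put $\tilde c=c_10c_20\cdots c_k0$. Consider a stationary stream of independent blocks
$$110\,a\,0\,\tilde c\,b\,0,$$
each followed by one extra 0 with probability $1/2$. In $P_c$ the bits $a$ and $b$ are fair and independent. In $P'_c$ the bit $a$ is fair and $b=a$. These are inequivalent hmc's with $O(k)$ states, and the extra 0 makes them aperiodic.

Condition on the block boundaries. The two laws agree on any window that does not cover both $a$ and $b$ in one block. Hence a string $w$ with $P_c[w]\neq P'_c[w]$ contains $\tilde c$. It also has positive probability under one of the two laws.

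The pattern $11$ occurs only at the start of a block. So if $|w|\ge4k+16$, then $w$ determines $c$. A shorter $w$ has at most $2k+16$ substrings of length $2k$. In either case, $w$ separates $P_c$ from $P_c'$ for at most $2k+16$ values of $c$. Taking $k$ proportional to $m$ proves (a).

For (b), let $Q$ be the fair coin. The function $Q+P_c-P'_c$ comes from a pseudo-hmc with $O(k)$ states: take the disjoint union of the three chains and negate the third stationary vector. It differs from $Q$.

Run the algorithm on $Q$, and suppose it makes at most $n$ calls. For uniformly random $c$, all the answers are also correct for $Q+P_c-P_c'$ with probability at least $1-n(2k+16)2^{-k}$. Therefore $n=\Omega(2^k/k)$. ∎

## 8 Open Questions

1. For general $m$-state hmc's with real entries, the randomized number of calls lies between $\lfloor m^2/2\rfloor$ and $O(m^4)$. Do forbidden strings force more than $O(m^2)$ calls?

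2. We have not bounded the lengths of the strings in Theorems 3 and 4. Can they be taken to be $2^{O(m)}$, as in Corollary 1? Can the list in Theorem 3(b) be written down explicitly?

3. The proof of Theorem 3(c) uses real parameters. Does the same lower bound hold for rational parameters of unbounded size?

## Bibliography

[AS] N. Alon and J. Spencer, *The Probabilistic Method*, Wiley, 1992.

[Ang] D. Angluin, "Learning regular sets from queries and counterexamples," *Information and Computation* **75** (1987).

[BBBKV] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio, "Learning functions represented as multiplicity automata," *Journal of the ACM* **47** (2000).

[BPR] J. Berstel, D. Perrin, and C. Reutenauer, *Codes and Automata*, Cambridge University Press, 2010.

[BCR] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[CP] J. W. Carlyle and A. Paz, "Realizations by stochastic finite automata," *Journal of Computer and System Sciences* **5** (1971).

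[Gi] E. J. Gilbert, "On the identifiability problem for functions of finite Markov chains," *Annals of Mathematical Statistics* **30** (1959).

[G] D. Gillman, *Hidden Markov Chains: Convergence Rates and the Complexity of Inference*, Ph.D. thesis, MIT, 1993.

[GRS] R. Graham, B. Rothschild, and J. Spencer, *Ramsey Theory*, 2nd ed., Wiley, 1990.

[HW] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete and Computational Geometry* **2** (1987).

[HGKD] Q. Huang, R. Ge, S. Kakade, and M. Dahleh, "Minimal realization problems for hidden Markov models," arXiv:1411.3698.

[KKMZ] S. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang, "Learning hidden Markov models using conditional samples," arXiv:2302.14753.

[LM] A. Liu and A. Moitra, "Model stealing for any low-rank language model," arXiv:2411.07536.

[RS] R. Rivest and R. Schapire, "Inference of finite automata using homing sequences," *Information and Computation* **103** (1993).

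[RBG] L. Rónyai, L. Babai, and M. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *Journal of the AMS* **14** (2001).

[So] E. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *Journal of Nonlinear Science* **12** (2002).

[Tz] W.-G. Tzeng, "Learning probabilistic automata and Markov chains via queries," *Machine Learning* **8** (1992).

[W] P. Wieczyński, "Identifiability of finite-state ε-machines from finite summaries," arXiv:2609.06735.
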